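# When Is a Constant Step Size Optimal in Federated Edge Learning?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The federated learning (FL) algorithm GenQSGD of Li, Cui, and Lau quantizes every message and changes its step size only between global iterations. A constant step size minimizes its known convergence bound. We ask whether a constant step size is also optimal for the true worst-case error after $K_0$ global iterations on smooth convex losses. First, with one local iteration per worker, we show that it is not, however coarse the unbiased quantizers are. If quantization inflates the second moment of the update by a factor $\beta^2$, the optimal error is $(1+K_0/\beta^2)^{-1-\Theta(1/\beta)}$, up to universal constant factors. Next, we show that this acceleration disappears once a single worker performs two local iterations. The optimal error is then $\Theta(1/K_0)$, and a constant step size attains it. With $K$ local iterations at every worker and exact messages, a constant step size is optimal up to a factor $1+\mathcal O(\ln K/K)$. Finally, we deduce that with exact gradients and a small enough target error, one local iteration is best in both time and energy, whatever communication costs.

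## I. Introduction

In federated edge learning, workers train a shared model on their own data and exchange updates with a server over wireless links. Two devices reduce the cost of this exchange: several local iterations per message [1], [2], and random quantization of the messages [3]. GenQSGD [4] combines them. It allows a different number of local iterations at each worker, quantizes both the uplink and the downlink, and assigns one step size to each global iteration.

The parameters of GenQSGD and of its successor [5] are chosen by optimizing an upper bound on the convergence error. In particular, [4, Lemma 4] shows that, among step size sequences with a given length and sum, the constant one minimizes that bound. For the true error, centralized gradient descent (GD) suggests a different answer. On smooth convex losses, the silver step sizes improve the error after $n$ steps from $\mathcal O(1/n)$ to $\mathcal O(n^{-\log_2(1+\sqrt2)})$ [6]–[8]. A recent series of lower bounds shows that this exponent is optimal for deterministic preset sequences [9]–[12].

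These results do not settle the matter for GenQSGD, for two reasons. The first is quantization, whose error a long step amplifies. Under such multiplicative noise, the known rate without momentum is $\mathcal O(1/n)$, and the known faster methods change the update rule [13]. The stochastic silver schedule of [14] covers two steps and small noise, and the stability theory of [15] concerns quadratic losses. The second reason is that local iterations force each step size to be repeated. The lower bounds in [9]–[12] do not use repetition, and those for federated averaging in [16] keep the step size fixed.

It is therefore unclear which of these two features, if either, makes a constant step size optimal. We show that local iterations do and that quantization does not. Our contributions are as follows.

- **Acceleration under Arbitrary Unbiased Quantization:** For one local iteration, we construct an explicit sequence that polynomially improves on $1/K_0$ for every finite quantization variance (Theorem 1). To our knowledge, this is the first such acceleration by step sizes alone on general smooth convex losses under multiplicative noise of fixed variance.
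- **Optimal Dependence on the Variance:** The gain in the exponent is of order $1/\beta$, and no sequence achieves a larger order (Theorem 2).
- **No Acceleration with Local Iterations:** If any worker performs at least two local iterations, every sequence has error $\Omega(1/K_0)$ (Theorem 3). For repeated step sizes, this improves the lower bound exponent $1.27\ldots$ of [11], [12] to the optimal value $1$. We also find the leading constant for many local iterations (Theorem 4).

**Notation:** Vectors are bold, $\mathbf x[j]$ is the $j$-th entry of $\mathbf x$, $\|\cdot\|$ is the Euclidean norm, and $z_+=\max\{z,0\}$.

## II. System Model

The system has a server, indexed by $0$, and workers $n\in\mathcal N=\{1,\dots,N\}$. As in [4], the workers' samples are I.I.D., so all workers have the same expected loss $f:\mathbb R^D\to\mathbb R$.

**Assumption 1 (Loss).** The function $f$ is convex and has an $L$-Lipschitz gradient. It attains its minimum $f^*$ at a point $\mathbf x^*$ within distance $R$ of the initial model $\hat{\mathbf x}^{(1)}$.

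**Assumption 2 (Quantizers).** The quantizer of node $n\in\{0\}\cup\mathcal N$ satisfies $\mathbb E[\mathbf Q_n(\mathbf y)]=\mathbf y$ and $\mathbb E\|\mathbf Q_n(\mathbf y)-\mathbf y\|^2\le q_n\|\mathbf y\|^2$ for all $\mathbf y$, where $q_n\ge0$. Every call uses fresh randomness.

In global iteration $t\in\{1,\dots,K_0\}$, worker $n$ starts from $\hat{\mathbf x}^{(t)}$ and takes $K_n\ge1$ gradient steps of size $\gamma^{(t)}$. Let $\mathbf u_n^{(t)}$ be minus the sum of the gradients it uses. GenQSGD then sets

$$
\hat{\mathbf x}^{(t+1)}=\hat{\mathbf x}^{(t)}+\gamma^{(t)}\mathbf Q_0\Big(\frac1N\sum_{n\in\mathcal N}\mathbf Q_n(\mathbf u_n^{(t)})\Big).\tag{1}
$$

Local gradients are exact, except in Remark 2. Our lower bounds therefore also hold for the larger class of problems with bounded sampling variance.

Write $\mathbf K=(K_0,\dots,K_N)$ and $\boldsymbol\Gamma=(\gamma^{(t)})_{t=1}^{K_0}$. Let $C(\mathbf K,\boldsymbol\Gamma)$ be the supremum of $\mathbb E[f(\hat{\mathbf x}^{(K_0+1)})-f^*]/(LR^2)$ over all dimensions, losses, initial models, and quantizers satisfying Assumptions 1 and 2.

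**Problem 1 (Worst-Case Error Minimization).** Determine

$$
C^*(\mathbf K)=\inf_{\boldsymbol\Gamma\in[0,\infty)^{K_0}}C(\mathbf K,\boldsymbol\Gamma).
$$

After rescaling, we take $L=R=1$ throughout.

**Remark 1 (Scope of Problem 1).** We assume convexity because constant-step GD is already order-optimal for finding stationary points of smooth non-convex losses [17]. Unlike [4], we do not bound the gradients or cap the step sizes at $1/L$. A cap would itself prevent acceleration. Indeed, if $K_n=K$ for all $n\in\mathcal N$, the Huber loss of [18] with slope $1/(1+2K\sum_t\gamma^{(t)})$ gives

$$
C(\mathbf K,\boldsymbol\Gamma)\ge\frac1{2+4K\sum_t\gamma^{(t)}}.\tag{2}
$$

## III. Optimization of Step Size Sequences for One Local Iteration

In this section, $K_n=1$ for all $n\in\mathcal N$. We first construct a step size sequence, then analyze it, and then prove a lower bound. The quantizers enter only through

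$$
\beta^2=(1+q_0)\Big(1+\frac1{N^2}\sum_{n\in\mathcal N}q_n\Big).\tag{3}
$$

Since the uplink errors are independent and centered, (1) is an instance of

$$
\mathbf x_{i+1}=\mathbf x_i-h_i\mathbf d_i,\qquad
\mathbb E[\mathbf d_i\mid\mathcal F_i]=\mathbf g_i,\qquad
\mathbb E[\|\mathbf d_i\|^2\mid\mathcal F_i]\le\beta^2\|\mathbf g_i\|^2,\tag{4}
$$

where $\mathbf g_i=\nabla f(\mathbf x_i)$ and $\mathcal F_i$ is the history up to $\mathbf x_i$.

### A. Sequence Construction

A *block* is a finite sequence $(h_0,\dots,h_{m-1})$ of positive step sizes. A *run* of the block is any process (4) with a square-integrable starting point and a convex $f$ with $1$-Lipschitz gradient. Here $f$ need not have a minimizer. For a run, define

$$
S=\sum_ih_i,\qquad \Delta=\mathbb E[f(\mathbf x_0)-f(\mathbf x_m)],
$$

$$
P=\sum_ih_i\,\mathbb E[f(\mathbf x_i)-f(\mathbf x_m)],\qquad V=\sum_ih_i^2\,\mathbb E\|\mathbf d_i\|^2 .
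$$

These quantities are finite because $\nabla f$ grows at most linearly. We call $S$ the *mass* of the block. The block is *dissipative* if $P\ge2V$ in every run.

Juxtaposition of blocks means concatenation, and a power means repetition. Let $\mathsf A_0$ consist of $\lceil9\beta^2\rceil$ equal steps of total mass $1/8$, and let $\eta=1/(80\beta)$. For $\ell\ge0$, define

$$
\mathsf C_\ell=\mathsf A_\ell^{\,64}\,\mathsf A_{\ell-1}^{\,64^2}\cdots\mathsf A_0^{\,64^{\ell+1}},\qquad
\mathsf A_{\ell+1}=\mathsf C_\ell\,\mathsf C_\ell\,(\eta M_\ell)\,\mathsf C_\ell.\tag{5}
$$

Here $M_\ell$ is the mass of $\mathsf C_\ell$, and $(\eta M_\ell)$ is a single long step.

The idea of joining blocks by a long step while preserving an inequality comes from [6]–[8], and dissipativity is related to the primitive schedules of [7]. The new element is the shape of $\mathsf C_\ell$. It ends with more and more copies of smaller and smaller blocks, which keeps the gradient small before the next long step despite the noise.

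### B. Convergence Analysis

**Lemma 1 (Properties of Dissipative Blocks).** In any run of a dissipative block, and for any square-integrable $\mathcal F_0$-measurable $\mathbf v$,

$$
2S\,\mathbb E[f(\mathbf x_m)-f(\mathbf v)]\le\mathbb E\|\mathbf x_0-\mathbf v\|^2-\mathbb E\|\mathbf x_m-\mathbf v\|^2,\tag{6}
$$

$$
S\Delta\ge2P-\sqrt{2PV}\ge P\ge2V.\tag{7}
$$

Moreover, a concatenation of dissipative blocks is dissipative.

*Proof:* Expanding the squared distance to $\mathbf v$ step by step gives

$$
2\sum_ih_i\,\mathbb E\langle\mathbf g_i,\mathbf x_i-\mathbf v\rangle=\mathbb E\|\mathbf x_0-\mathbf v\|^2-\mathbb E\|\mathbf x_m-\mathbf v\|^2+V.\tag{8}
$$

By convexity, the left side is at least $2P+2S\,\mathbb E[f(\mathbf x_m)-f(\mathbf v)]$. This proves (6), since $2P\ge V$. With $\mathbf v=\mathbf x_0$ and $W=\mathbb E\|\mathbf x_m-\mathbf x_0\|^2$, it also gives

$$
S\Delta\ge P+(W-V)/2.\tag{9}
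$$

Next, write $\sum_ih_i\mathbf g_i=\mathbf x_0-\mathbf x_m-\boldsymbol\xi$, where $\boldsymbol\xi=\sum_ih_i(\mathbf d_i-\mathbf g_i)$. Martingale differences are orthogonal, so $\mathbb E\|\boldsymbol\xi\|^2\le V$. Convexity, (8) with $\mathbf v=\mathbf x_0$, and the Cauchy–Schwarz inequality yield

$$
P\le\sum_ih_i\,\mathbb E\langle\mathbf g_i,\mathbf x_i-\mathbf x_m\rangle
=\frac{V-W}2+W-\mathbb E\langle\boldsymbol\xi,\mathbf x_0-\mathbf x_m\rangle
\le\frac{(\sqrt W+\sqrt V)^2}2.
$$

Hence $\sqrt W\ge\sqrt{2P}-\sqrt V\ge0$. Substituting this into (9) gives the first inequality in (7), and the others follow from $P\ge2V$. In particular, $\Delta\ge0$.

Finally, $V$ is additive under concatenation, and $P(\mathsf{AB})=P(\mathsf A)+P(\mathsf B)+S(\mathsf A)\Delta(\mathsf B)$. This proves the last claim. ∎

**Lemma 2 (Initial Block).** The block $\mathsf A_0$ is dissipative, and every run of it satisfies $P\ge S^2\,\mathbb E\|\mathbf g_m\|^2/3$.

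*Proof:* Here $m\ge9\beta^2$, $S=1/8$, and each step is $h=S/m$. Let $\Lambda^2=\max_{0\le i\le m}\mathbb E\|\mathbf g_i\|^2$. Then $V\le S^2\Lambda^2/9$. Splitting $\mathbf x_i-\mathbf x_j$ into its gradient and martingale parts gives

$$
\big(\mathbb E\|\mathbf g_i-\mathbf g_j\|^2\big)^{1/2}\le\big(\mathbb E\|\mathbf x_i-\mathbf x_j\|^2\big)^{1/2}\le S\Lambda+\sqrt V\le\Lambda/6.
$$

Thus $\mathbb E\|\mathbf g_i\|^2\ge\frac{25}{36}\Lambda^2$ for every $i$. By smoothness,

$$
\mathbb E[f(\mathbf x_i)-f(\mathbf x_{i+1})]\ge h\Big(1-\frac{h\beta^2}2\Big)\mathbb E\|\mathbf g_i\|^2\ge\frac{143}{144}\cdot\frac{25}{36}h\Lambda^2\ge\frac23h\Lambda^2.
$$

Therefore $P=\sum_i(i+1)h\,\mathbb E[f(\mathbf x_i)-f(\mathbf x_{i+1})]\ge S^2\Lambda^2/3\ge2V$. ∎

The next lemma is the main estimate. Its proof compares longer and longer suffixes of a run, as the last-iterate analysis of [19] does.

**Lemma 3 (Final Gradient).** Let $\mathsf B_1=\mathsf A_0,\mathsf B_2,\dots,\mathsf B_p$ be dissipative blocks with masses $S_1\le\dots\le S_p$. Put $Z_k=S_1+\dots+S_k$ and $s_k=S_{k+1}/Z_k$. In every run of $\mathsf B_p\cdots\mathsf B_1$, the gradient $\mathbf g$ at the final point satisfies

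$$
Z_p\,\mathbb E\|\mathbf g\|^2\le3\Delta\prod_{k<p}\big(1+2s_k^{3/2}\big).
$$

*Proof:* Let $P_k,V_k,\Delta_k$ refer to the suffix $\mathsf B_k\cdots\mathsf B_1$, where $k<p$. Applying (7) to each of its blocks and summing gives $2V_k\le S_{k+1}\Delta_k=s_kZ_k\Delta_k$. Applying (7) to the whole suffix gives $P_k\le Z_k\Delta_k$, and then

$$
Z_k\Delta_k\ge2P_k-\sqrt{2P_kV_k}\ge2P_k-\sqrt{s_k}\,Z_k\Delta_k.
$$

With $P_{k+1}$ defined in the same way, it follows that

$$
P_{k+1}\ge P_k+s_kZ_k\Delta_k\ge\Big(1+\frac{2s_k}{1+\sqrt{s_k}}\Big)P_k\ge\frac{(1+s_k)^2}{1+2s_k^{3/2}}P_k.
$$

The last step uses $(1+2u^3)(1+u+2u^2)-(1+u)(1+u^2)^2=u^4+3u^5$ at $u=\sqrt{s_k}$.

Since $Z_{k+1}=(1+s_k)Z_k$, the ratio $P_k/Z_k^2$ decreases by at most a factor $1+2s_k^{3/2}$ from $k$ to $k+1$. Lemma 2 gives $P_1/Z_1^2\ge\mathbb E\|\mathbf g\|^2/3$, and (7) gives $P_p\le Z_p\Delta$. ∎

**Lemma 4 (Dissipativity of the Construction).** All the blocks in (5) are dissipative.

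*Proof:* Suppose that $\mathsf A_0,\dots,\mathsf A_\ell$ are dissipative. Then so is $\mathsf C_\ell$, and we apply Lemma 3 to it.

The copies of $\mathsf A_0$ give $s_k=1/k$. Since $\sum_{k\ge5}k^{-3/2}\le1$, their factors multiply to at most $e^2\prod_{k\le4}(1+2k^{-3/2})<66$.

For $j\ge1$, there are $b=64^{\ell-j+1}$ copies of $\mathsf A_j$, each of mass $(3+\eta)M_{j-1}$. The blocks after them have total mass $bM_{j-1}$. Each copy therefore gives $s_k\le4/b$, and together they contribute at most $e^{16/\sqrt b}$. The product over all $j\ge1$ is at most $e^{16/7}<10$. Hence every run of $\mathsf C_\ell$ satisfies

$$
M_\ell\,\mathbb E\|\mathbf g\|^2\le2000\,\Delta.\tag{10}
$$

Now take a run of $\mathsf A_{\ell+1}$, and label its three copies of $\mathsf C_\ell$ by $1,2,3$. Let the long step go from $\mathbf a$ to $\mathbf a'$, and let $\mathbf z$ be the final point. Put $Y=\mathbb E\|\mathbf a'-\mathbf a\|^2$. Then $V=V_1+V_2+V_3+Y$ and

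$$
P=P_1+P_2+P_3+M_\ell\Delta_2+(2+\eta)M_\ell\,\mathbb E[f(\mathbf a)-f(\mathbf z)].
$$

Inequality (6) for the third copy, with $\mathbf v=\mathbf a$, gives $M_\ell\,\mathbb E[f(\mathbf a)-f(\mathbf z)]\ge-Y/2$. Thus

$$
P-2V\ge M_\ell\Delta_2-(3+\eta/2)Y.
$$

By (4) and by (10) for the second copy,

$$
Y\le\beta^2\eta^2M_\ell^2\,\mathbb E\|\nabla f(\mathbf a)\|^2\le\tfrac5{16}M_\ell\Delta_2.
$$

Since $3+\eta/2<16/5$, we obtain $P\ge2V$. ∎

**Theorem 1 (Acceleration under Quantization).** There is a universal constant $c$ such that, for all $\beta\ge1$ and $K_0\ge1$,

$$
C^*(\mathbf K)\le c\,\big(1+K_0/\beta^2\big)^{-1-\frac1{1800\beta}}.
$$

*Proof:* Let $n_\ell$ be the length of $\mathsf C_\ell$. By (5), $n_{\ell+1}=64(4n_\ell+1)$ and $M_{\ell+1}=64(4+\eta)M_\ell$, with $n_0\le640\beta^2$ and $M_0=8$. Hence $n_\ell\le641\beta^2\,256^\ell$ and $M_\ell=8\cdot256^{\alpha\ell}$, where

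$$
\alpha=1+\frac{\ln(1+\eta/4)}{\ln256}\in\Big[1+\frac1{1800\beta},\,2\Big].
$$

If $K_0\ge641\beta^2$, take the largest $\ell$ with $641\beta^2\,256^\ell\le K_0$. Let $\boldsymbol\Gamma$ be $\mathsf C_\ell$ padded with zeros. Lemma 4 and (6) with $\mathbf v=\mathbf x^*$ give

$$
C(\mathbf K,\boldsymbol\Gamma)\le\frac1{2M_\ell}\le\frac1{16}\Big(\frac{641\cdot256\,\beta^2}{K_0}\Big)^{\alpha}.
$$

For smaller $K_0$, the zero sequence has error at most $1/2$, which suffices. ∎

**Remark 2 (Generality of Theorem 1).** The proof uses only (4), so it applies to every unbiased gradient estimator with multiplicative noise. It also has two direct extensions.

- If $f$ is strongly convex with condition number $\kappa$, then (6) shows that a block $\mathsf C_\ell$ with $M_\ell\ge\kappa$ halves $\mathbb E\|\mathbf x-\mathbf x^*\|^2$. Repeating it reaches accuracy $\epsilon$ in $\mathcal O(\beta^2\kappa^{1/\alpha}\ln(1/\epsilon))$ global iterations.
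- Suppose that the workers use independent unbiased mini-batch gradients of variance at most $\sigma^2/B$. The second moment in (4) is then at most $\beta^2(\|\mathbf g_i\|^2+\sigma^2/B)$. Add a dummy coordinate $z$, with loss $f(\mathbf x)+\sigma z/\sqrt B$ and direction $(\mathbf d_i,\sigma/\sqrt B)$. This process satisfies (4) with $\beta^2+1$ in place of $\beta^2$. Build $\mathsf C_\ell$ for that value, and apply (6) at $\mathbf x^*$ and the deterministic final value of $z$. The error is at most $1/(2M_\ell)+\sigma^2M_\ell/(2B)$, so the rate persists when $B\ge\sigma^2M_\ell^2$.

### C. Lower Bound

**Theorem 2 (Limit of Acceleration under Quantization).** Let $\beta^2\ge2$ and $\bar\alpha=1+\frac2\pi\arcsin\frac1\beta$. Then

$$
C^*(\mathbf K)\ge\frac1{2e}\big(1+26K_0/\beta^2\big)^{-\bar\alpha}.
$$

*Proof:* The proof is in Appendix A. It needs only a scalar quadratic loss and random sparsification. ∎

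We have $\bar\alpha\le1+1/\beta$. For $\beta^2<2$, the classical bound $C^*(\mathbf K)\ge3/(32(K_0+1)^2)$ applies [20, Theorem 2.1.7]. Combining these facts with Theorem 1 gives, for all $\beta\ge1$ and $K_0\ge1$,

$$
c'\big(1+K_0/\beta^2\big)^{-1-\frac{\sqrt2}\beta}\le C^*(\mathbf K)\le c\,\big(1+K_0/\beta^2\big)^{-1-\frac1{1800\beta}},
$$

where $c,c'>0$ are universal. Quantization thus has two separate effects. It divides the effective number of global iterations by $\beta^2$, and it shrinks the gain in the exponent to order $1/\beta$.

## IV. Optimization of Step Size Sequences for Multiple Local Iterations

We now let $K=\max_{n\in\mathcal N}K_n$ be at least $2$. Define

$$
\bar K=\frac1N\sum_{n\in\mathcal N}K_n,\qquad
w=\frac{|\{n\in\mathcal N:K_n=K\}|}N,\qquad
\omega=\frac{w\bar K}K.
$$

Then $N^{-2}\le\omega\le1$, and $\omega=1$ when all workers perform the same number of local iterations. Also let $\tilde q=q_0+(1+q_0)\max_{n\in\mathcal N}q_n/N$.

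### A. Arbitrary Numbers of Local Iterations

**Theorem 3 (Order Optimality of a Constant Step Size).** If $K\ge2$, then for every $K_0\ge1$,

$$
\frac{\omega}{7000\,\bar KK_0}\le C^*(\mathbf K)\le\frac{1+K+2K\tilde q}{\bar KK_0}.
$$

The constant step size $1/(1+2K\tilde q)$ achieves the upper bound. The lower bound holds already with exact messages.

*Proof:* The proof is in Appendix B. ∎

For $N=1$ and $K=2$, Theorem 3 is a statement about ordinary GD. If each step size is used twice in a row, the worst-case error after $n$ steps is at least $1/(7000n)$.

The reason is as follows. Suppose that a long step $h$ follows steps of total size $S$. The hard losses of [10] use it to multiply the distance still to be traveled by a factor of order $h/S$. When the step is repeated, its second use acts on the overshoot of the first, and we obtain a factor of order $h^2/(S+h)$. The next lemma shows that, against this factor, long steps cannot raise the useful average step size above a constant. Ranking the steps by size, as its proof does, follows [9].

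**Lemma 5 (Selection of Checkpoints).** Let $\theta>0$ and $H\ge2/\theta$. For every $\boldsymbol\Gamma$, there are $m\ge0$ indices $t_1<\dots<t_m$, called *checkpoints*, with the following properties. Write $h_i=\gamma^{(t_i)}$. Let $S_i$ be the sum of the step sizes strictly between $t_{i-1}$ and $t_i$, where $t_0=0$. Let $U$ be the sum of all non-checkpoint step sizes.

1. Each $h_i$ is at least $H$ and at least every non-checkpoint step size.
2. $\prod_{i=1}^m\theta h_i^2/(S_i+h_i)\ge1$.
3. $\sqrt{U/K_0}\le\sqrt H+\sqrt{8/\theta}$.

*Proof:* Sort the step sizes as $a_1\ge\dots\ge a_{K_0}$, and put $U_k=\sum_{j>k}a_j$. Let $m$ be the largest index with $a_m\ge H$ and $\theta a_m^2\ge2U_m/m$, or $0$ if there is none. Select the $m$ largest steps. Then $U=U_m$ and Property 1 holds.

If $m\ge1$, then $\theta a_m^2\ge2a_m$. The arithmetic-geometric mean inequality gives

$$
\prod_{i=1}^m(S_i+a_m)\le(U/m+a_m)^m\le(\theta a_m^2)^m.
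$$

Property 2 follows because $h^2/(S+h)$ increases with $h$.

For $k>m$, maximality gives $a_k\le H+\sqrt{2U/(\theta k)}$. Summing yields $U\le K_0H+\sqrt{8K_0U/\theta}$, which implies Property 3. ∎

### B. Identical Numbers of Local Iterations

With many local iterations, even the constant-factor gain from varying the step size vanishes.

**Theorem 4 (Asymptotically Exact Optimality).** Let $K_n=K$ for all $n\in\mathcal N$, and let all messages be exact. As $K\to\infty$, uniformly in $K_0\ge1$,

$$
C^*(\mathbf K)=\frac{1+\mathcal O(\ln K/K)}{8KK_0}.
$$

The constant step size $2-\ln(KK_0)/(KK_0)$ attains this estimate.

*Proof:* The proof is in Appendix C. ∎

### C. Time and Energy Costs

For a fixed system and batch size, the time and energy costs of [4] take the form

$$
T=K_0\Big(\tau_0+\max_{n\in\mathcal N}\tau_nK_n\Big),\qquad
E=K_0\Big(e_0+\sum_{n\in\mathcal N}e_nK_n\Big).
$$

All coefficients are positive, and $\tau_0$ and $e_0$ include the cost of communication. Call $(\mathbf K,\boldsymbol\Gamma)$ *feasible* if $C(\mathbf K,\boldsymbol\Gamma)\le\epsilon$.

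**Corollary 1 (Design at High Accuracy).** Fix $N$, the $q_n$, and the cost coefficients. For all sufficiently small $\epsilon$, some feasible design with $K=1$ uses less time and less energy than every feasible design with $K\ge2$. Both cost ratios tend to zero polynomially in $\epsilon$.

*Proof:* Theorem 1 gives a design with $T,E=\mathcal O(\epsilon^{-1800\beta/(1800\beta+1)})$. By Theorem 3, every feasible design with $K\ge2$ has $\bar KK_0\ge1/(7000N^2\epsilon)$. Its costs are therefore $\Omega(1/\epsilon)$, even if the $K_n$ depend on $\epsilon$. ∎

## V. Conclusion

We determined when a constant step size is order-optimal for GenQSGD among deterministic preset sequences on smooth convex losses. This happens exactly when some worker performs more than one local iteration. With one local iteration, step sizes alone accelerate the algorithm under every unbiased quantizer of finite relative variance, and the gain in the exponent is $\Theta(1/\beta)$.

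The constants in Theorem 1 are not optimized, and the gain they guarantee is too small to matter at practical horizons. The exact exponent for $\beta>1$ remains open. In particular, we have not shown that it tends to the silver exponent as $\beta\to1$.

## Appendix A: Proof of Theorem 2

Take $f(x)=\lambda x^2/2$ with $0<\lambda\le1$, and start from $1$. Let $Q_n(y)$ equal $(1+q_n)y$ with probability $1/(1+q_n)$, and $0$ otherwise. These quantizers satisfy Assumption 2 and give equality in (4). With $\psi(u)=\ln(1-2u+\beta^2u^2)$, we obtain

$$
\ln\big(2C(\mathbf K,\boldsymbol\Gamma)\big)\ge\ln\lambda+\sum_t\psi(\gamma^{(t)}\lambda),\qquad0<\lambda\le1.\tag{11}
$$

We will average (11) over $\lambda$. The resulting exponent is the one in Szegő's form of the Markov inequality at a corner [21], but the argument below is direct.

**Properties of $\psi$.** We have $\psi(0)=0$, $\psi'(0)=-2$, and

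$$
\psi''(u)=\frac{2(\beta^2-1)-2(\beta^2u-1)^2}{(1-2u+\beta^2u^2)^2}.
$$

Since $\beta^2\ge2$, the function $\psi$ is convex on $[0,2/\beta^2]$. It is nonnegative beyond that interval. Hence $\psi(u)\ge-2u$ for all $u\ge0$.

Let $s=1/\bar\alpha\in[2/3,1)$. Integration by parts, Euler's beta integral, and analytic continuation give

$$
\int_0^\infty\log(1+zv)\,v^{-1-s}\,dv=\frac{\pi z^s}{s\sin\pi s},\qquad|\arg z|<\pi.
$$

At $z=e^{\mathrm i\pi\bar\alpha/2}$, we have $\operatorname{Re}z=-1/\beta$ and $\operatorname{Re}z^s=0$. Taking real parts and rescaling $v$ shows that

$$
\int_0^\infty\psi(h\lambda)\lambda^{-1-s}\,d\lambda=0\qquad\text{for all }h\ge0.\tag{12}
$$

Put $I(h)=(1-s)\int_1^\infty\psi(h\lambda)\lambda^{-1-s}\,d\lambda$. By (12) and $\psi(u)\ge-2u$, we have $I(h)\le2h$. We claim that

$$
\psi(h)-I(h)\ge-26/\beta^2.\tag{13}
$$

- If $h\le4/\beta^2$, the left side is at least $-4h\ge-16/\beta^2$.
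- If $4/\beta^2\le h\le10/\beta$, then $\psi(h)\ge\ln(1+\beta^2h^2/2)\ge\beta^2h^2/26$ by concavity of the logarithm. Minimizing $\beta^2h^2/26-2h$ gives (13).
- If $h\ge10/\beta$, then $\psi(h)\ge\ln81>4.25$. The inequality $e^{\psi(h)}\ge(1-1/\beta)(1+\beta^2h^2)$ gives $\psi(h\lambda)\le\psi(h)+1.25+2\ln\lambda$ for $\lambda\ge1$. Hence $I(h)\le\frac{1-s}s\big(\psi(h)+1.25+\frac2s\big)\le\frac12(\psi(h)+4.25)\le\psi(h)$.

**Averaging.** Let $\epsilon=(1+26K_0/\beta^2)^{-\bar\alpha}$ and $d\nu=(1-s)\epsilon^s\lambda^{-1-s}\,d\lambda$. Let $\mu$ be the restriction of $\nu$ to $(\epsilon,1)$, plus an atom of mass $1$ at $\epsilon$ and an atom of mass $\epsilon^s$ at $1$.

If $h\epsilon\ge2/\beta^2$, then $\int\psi(h\lambda)\,d\mu\ge0$. Otherwise, convexity gives

$$
\int_0^\epsilon\psi(h\lambda)\,d\nu\le\frac{\psi(h\epsilon)}\epsilon\int_0^\epsilon\lambda\,d\nu=\psi(h\epsilon).
$$

By (12) and (13), it follows that

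$$
\int\psi(h\lambda)\,d\mu\ge\int_0^1\psi(h\lambda)\,d\nu+\epsilon^s\psi(h)=\epsilon^s\big(\psi(h)-I(h)\big)\ge-\frac{26\epsilon^s}{\beta^2}\ge-\frac1{K_0}.
$$

The measure $\mu$ is supported on $[\epsilon,1]$ and has total mass at least $1$. Integrating (11) against it gives $\ln(2C(\mathbf K,\boldsymbol\Gamma))\ge\ln\epsilon-1$. ∎

## Appendix B: Proof of Theorem 3

Within a global iteration with step size $h$, all workers follow one trajectory $\mathbf x_k=\mathbf x_{k-1}-h\nabla f(\mathbf x_{k-1})$, where $\mathbf x_0$ is the global model. Worker $n$ stops at $\mathbf x_{K_n}$. We call $\mathbf x_0,\dots,\mathbf x_{K-1}$ the *query points*. For the lower bound, we use exact messages, so the next global model is $\frac1N\sum_n\mathbf x_{K_n}$.

**The hard loss.** On $\mathbb R^{d+1}$, let

$$
f(\mathbf x)=\sum_{j=1}^d\phi_j(z_j),\qquad z_j=\mathbf x[j]-\mathbf x[j+1].\tag{14}
$$

Each *link* $\phi_j$ is convex, vanishes on $(-\infty,0]$, and has a $\frac14$-Lipschitz derivative. Then $f$ is convex with a $1$-Lipschitz gradient, and $f\ge f(\mathbf 0)=0$. The initial model is $(1,0,\dots,0)$.

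We use two kinds of links. A *ramp* of slope $g$ has $\phi'(z)=\min\{z_+/4,g\}$. A *wall* at $b\ge0$ has $\phi'(z)=(z-b)_+/4$. Chains of one-sided Huber links with activation thresholds are due to [10]. What we add is a group of walls triggered by successive local steps of one global iteration.

Attach *flows* $y_1,\dots,y_d$ to every local and global model. They start at zero, a local step adds $h\phi_j'(z_j)$ to $y_j$, and the server averages them. With $y_0=1$ and $y_{d+1}=0$,

$$
\mathbf x[j]=y_{j-1}-y_j,\qquad z_j=y_{j-1}-2y_j+y_{j+1}.\tag{15}
$$

Two facts hold for any choice of links.

- Since $\phi_j'\ge0$, a flow never falls below its value at an earlier global model.
- If $y_i=0$ for all $i\ge j$, then after one local step $y_i=0$ for all $i\ge j+1$.

Call a global model *$(j,r)$-loaded* if $y_{j-1}\ge r$ and $y_i=0$ for all $i\ge j$. The initial model is $(1,1)$-loaded.

**One stage.** Apply Lemma 5 with $\theta=\omega/24$ and $H=2/\theta\ge48$. A *stage* consists of non-checkpoint iterations whose step sizes sum to $S$, followed by a checkpoint with step size $h$. Suppose that the stage starts from a $(j,r)$-loaded model. Let $J=\lceil\bar K\rceil-1$, so that $1\le J\le K-1$ and $J<\bar K\le2^J$. Choose the next $J+1$ links as follows.

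- Link $j$ is a ramp of slope $g=r/(3K(S+h))$.
- Link $j+1$ is a wall at $b=g\big(\bar KS+(K-J-1)h\big)$.
- Links $j+2,\dots,j+J$, if any, are walls at $0$.

Since $\phi_j'\le g$, we have $y_j\le gK(S+h)=r/3$ throughout the stage. By (15), $z_j\ge r/3\ge4g$. Hence $\phi_j'(z_j)=g$ at every query point of the stage, whatever the other links do.

In a non-checkpoint iteration with step size $h'\le h$, every query point satisfies

$$
y_j\le g\big(\bar K(S-h')+(K-1)h'\big)\le b.
$$

In the checkpoint iteration, $y_j=g(\bar KS+kh)$ at $\mathbf x_k$. As long as the later flows vanish, $z_{j+1}=y_j$. The first wall therefore has zero derivative at all query points before $\mathbf x_{K-J}$, where $z_{j+1}=b+gh$.

Each remaining local step now activates one more wall. By induction on $i=1,\dots,J$, the point $\mathbf x_{K-J+i}$ has $y_{j+i}=gh(h/4)^i$, and all its later flows are zero. A fraction $w$ of the workers reach $\mathbf x_K$. The next global model is thus $(j+J+1,r')$-loaded, with

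$$
r'=wgh\Big(\frac h4\Big)^J\ge\frac{wgh^2\,2^J}8\ge\frac{\theta h^2}{S+h}\,r.
$$

This conclusion does not depend on the links beyond $j+J$, so we can choose the links one stage at a time.

**The final error.** By Property 2 of Lemma 5, the model after the last checkpoint is $(d,1)$-loaded for some $d$. If there is no checkpoint, this holds for the initial model. Let link $d$ be the last link, and make it a ramp of slope $g=1/(4(\bar KU+2))$.

At the final global model, $y_d\le g\bar KU\le1/4$, so $z_d\ge1/2\ge4g$. Hence

$$
f(\hat{\mathbf x}^{(K_0+1)})\ge gz_d-2g^2\ge\frac g4=\frac1{16(\bar KU+2)}.
$$

Property 3 gives $U\le18K_0/\theta=432K_0/\omega$, which proves the lower bound.

**The upper bound.** Let $h=1/(1+2K\tilde q)$, and allow any quantizers satisfying Assumption 2. For $h\le1$, a GD step satisfies the standard inequalities

$$
f(\mathbf x_k)\le f(\mathbf x_{k-1})-\tfrac h2\|\nabla f(\mathbf x_{k-1})\|^2,
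$$

$$
\|\mathbf x_k-\mathbf x^*\|^2\le\|\mathbf x_{k-1}-\mathbf x^*\|^2-2h(f(\mathbf x_k)-f^*).
$$

The first implies $\|\mathbf x_{K_n}-\mathbf x_0\|^2\le2hK(f(\mathbf x_0)-f(\mathbf x_{K_n}))$. Put $\delta=\frac1N\sum_n(f(\mathbf x_0)-f(\mathbf x_{K_n}))$. Given $\mathbf x_0$, the next global model $\mathbf x^+$ has mean $\bar{\mathbf x}=\frac1N\sum_n\mathbf x_{K_n}$ and variance at most

$$
q_0\|\bar{\mathbf x}-\mathbf x_0\|^2+\frac{1+q_0}{N^2}\sum_nq_n\|\mathbf x_{K_n}-\mathbf x_0\|^2\le2hK\tilde q\,\delta\le\delta.
$$

By smoothness and Jensen's inequality, the conditional expectations satisfy

$$
\mathbb Ef(\mathbf x^+)\le f(\mathbf x_0)-\delta/2,
$$

$$
\mathbb E\|\mathbf x^+-\mathbf x^*\|^2\le\|\mathbf x_0-\mathbf x^*\|^2-2h\bar K(f(\mathbf x_0)-f^*)+(2hK+1)\delta.
$$

The first inequality shows that the expected loss is nonincreasing. Since the initial error is at most $1/2$, it also shows that the values $\mathbb E\delta$ sum to at most $1$. Summing the second over all global iterations gives $2h\bar KK_0\,C(\mathbf K,\boldsymbol\Gamma)\le2+2hK$, as required. ∎

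## Appendix C: Proof of Theorem 4

In this setting, GenQSGD is GD with each step size repeated $K$ times.

**The upper bound.** By [22], $n$ steps of GD with constant step size $\gamma\in(0,2)$ have error at most

$$
\frac12\max\Big\{\frac1{1+2n\gamma},\,(1-\gamma)^{2n}\Big\}.
$$

For $n=KK_0\ge5$ and $\gamma=2-(\ln n)/n$, the second term is at most $n^{-2}$. The bound then equals $1/(8n+2-4\ln n)$.

**The hard loss.** For the lower bound, let $K$ exceed a sufficiently large universal constant. Give the links in (14) derivatives that are $\frac1{4K}$-Lipschitz, and add to $f$ the term

$$
\frac12\Big(1-\frac1K\Big)\sum_{3\mid i}\mathbf x[i]^2.
$$

The loss is still convex, has a $1$-Lipschitz gradient, and is minimized at $\mathbf 0$.

Define flows and loaded models as in Appendix B. The identity $\mathbf x[i]=y_{i-1}-y_i$ still holds when $3\nmid i$. When $3\mid i$, the entry $\mathbf x[i]$ stays zero as long as $y_{i-1}=y_i=0$. Both facts about flows therefore remain valid.

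Apply Lemma 5 with $\theta=K^2$ and $H=2+8(\ln K)/K$. Property 3 gives

$$
U\le K_0\big(2+\mathcal O(\ln K/K)\big)\le3K_0.
$$

If there is no checkpoint, (2) proves the lower bound. Assume from now on that there is at least one.

**One stage.** Consider a stage with parameters $S,h$ that starts from a $(j,r)$-loaded model, where $j\equiv1\pmod3$. Choose $k^*\in\{1,2\}$ so that $K-k^*$ is even, and set

$$
g=\frac r{4K(S+h)},\qquad F=\frac g{4K},\qquad b=g\big(KS+(k^*-1)h\big),
$$

$$
\phi_j'(z)=\min\Big\{\frac{z_+}{4K},g\Big\},\qquad
\phi_{j+1}'(z)=\min\Big\{\frac{(z-b)_+}{4K},F\Big\}.
$$

Throughout the stage, $y_j\le r/4$ and $z_j\ge r/2\ge4Kg$, so $\phi_j'(z_j)=g$. Link $j+1$ is therefore first active at the point $\mathbf x_{k^*}$ of the checkpoint iteration.

For the moment, take $\phi_{j+2}=0$. In the checkpoint iteration, define

$$
u_k=\mathbf x_k[j+2],\qquad \rho=h\Big(1-\frac1K\Big)-1,\qquad \bar u=\frac{hF}{1+\rho},\qquad v_k=u_k-\bar u.
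$$

Then $\rho>1$ and $F\le\bar u\le hF$. Moreover, $v_{k^*}=-\bar u$, and

$$
v_{k+1}=-\rho v_k-h\big(F-\phi_{j+1}'(z_{j+1})\big).
$$

Let $k\ge k^*$. If $v_k>0$, this recursion gives $v_{k+1}\le-\rho v_k$. If $v_k<0$, then $u_k\le hF$ and $y_{j+1}\le(k-k^*)hF$, so

$$
z_{j+1}-b=y_j-y_{j+1}-u_k-b\ge(k-k^*+1)h(g-F)\ge g=4KF.
$$

In this case $\phi_{j+1}'(z_{j+1})=F$ and $v_{k+1}=-\rho v_k$. Thus $v_k$ alternates in sign, and $|v_k|$ grows by at least a factor $\rho$ per step. By the choice of $k^*$,

$$
v_{K-3}\ge\rho^{K-5}F,\qquad v_{K-1}\ge\rho^2v_{K-3},\qquad u_k\le u_{K-3}\quad\text{for }k\le K-2.
$$

Now set $\phi_{j+2}'(z)=(z-u_{K-3})_+/(4K)$. This leaves the trajectory unchanged up to $\mathbf x_{K-1}$. The last local step produces a $(j+3,r')$-loaded model with

$$
r'=\frac h{4K}(v_{K-1}-v_{K-3})\ge\frac{h(\rho^2-1)\rho^{K-5}}{64K^3(S+h)}\,r.
$$

Since $h\ge H$, we have $\rho\ge1+(8\ln K-3)/K$. For large $K$, this gives $\rho^{K-5}\ge K^7$ and $\rho^2-1\ge h/(2K)$. Hence $r'\ge4\theta h^2r/(S+h)$.

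**The final error.** By Property 2 of Lemma 5, the model after the last checkpoint is $(d,4)$-loaded for some $d\equiv1\pmod3$. Let the last link have $\phi_d'(z)=\min\{z_+/(4K),g\}$, with $g=1/(K(U+2))$. At the final model, $y_d\le1$ and $z_d\ge2\ge4Kg$. The error is therefore at least $2g-2Kg^2\ge g\ge1/(5KK_0)$, which exceeds the claimed lower bound. ∎
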